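# Large-System Limits of Sign-Based Distributed Nonconvex Optimization with a Fixed Number of Rounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Zhang, Fang and Liu report that majority-vote signSGD, run for a fixed number K of rounds, reduces the squared gradient norm at rate $O(1/\sqrt M)$ in the number M of workers. We determine when any algorithm can achieve this. We fix the dimension d and consider smooth nonconvex objectives with bounded gradient and bounded initial gap, under additive Gaussian noise of known variance. In each round, each worker evaluates one fresh stochastic gradient at a point that the server assigns to it. Up to logarithmic factors, the rate $1/\sqrt M$ is attainable if and only if $d\le3$ and $K\ge d$, or $d=4$ and $K\ge6$. We also find the optimal exponent of M whenever $d\le3$ or $K\le3$, and its limit for large K in every dimension. For $d\le3$ it equals $K/(K+d)$. The lower bounds allow uncompressed gradients, while the algorithms use only gradient signs.**

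***Index Terms*—Distributed optimization, signSGD, large-system regime, lower bounds, round complexity.**

## I. Introduction

Distributed training can often add workers more cheaply than it can add communication rounds. This motivates the *large-system regime* of Yang *et al.* [1], in which the number of rounds K is fixed and the number of workers M grows. They study multi-hierarchical signSGD (MH-signSGD), the majority-vote method of Bernstein *et al.* [2], under symmetric gradient noise. From a normal approximation of the vote, they conclude that the squared gradient norm is $O(1/\sqrt M)$ for every fixed K.

This conclusion cannot hold for MH-signSGD itself. With learning rate $1/\sqrt K$ and starting point 0, its iterates in dimension one stay in $[-\sqrt K,\sqrt K]$. For $f(x)=\alpha\sqrt{1+(x-\sqrt K-1)^2}$, all of them have $|f'|\ge\alpha/\sqrt2$, whatever M is. However, a server could send different workers to different points, and so use them to search as well as to average. We ask whether such a server can deliver the rate claimed in [1], and what the best rate is.

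Existing bounds do not settle this question. The stochastic lower bound of Arjevani *et al.* [3] needs a dimension that grows with the accuracy. In fixed dimension, the study of stationary points begins with Vavasis [4] and continues with gradient flow trapping [5]–[7] and recent bounds on sequential complexity [8]. These works use exact oracles. Brânzei and Li [9] determined the constant-round complexity of local search on a grid. Closest to our question, Zhou *et al.* [10] gave constant-round bounds for stationary points on a cube, again with exact evaluations. Their upper and lower exponents agree only in the limit of many rounds. With noisy gradients, function values are unavailable, and the cost of recovering them changes the exponents.

Our results concern fixed d and K, smooth objectives with bounded gradient and initial gap, and one fresh Gaussian-noise gradient per worker and round. They are as follows:

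- We characterize the pairs $(d,K)$ for which the rate of [1] is attainable up to logarithms. It takes d rounds for $d\le3$ and six rounds for $d=4$. No fixed number of rounds suffices for $d\ge5$.
- We prove lower bounds for all randomized servers. The main construction nests narrow trenches inside the wide ends of earlier trenches, so that each round uncovers only one of them.
- We give algorithms that use only signs and match these bounds, up to logarithms, whenever $d\le3$ or $K\le3$. In these cases, sending full gradients cannot improve the exponent.

Several ideas are borrowed. The trap invariant comes from [5], [6], and its use on a grid of barriers from [9], [10]. Random paths with shrinking steps are due to [9] and were applied to stationary points in [10]. Our chained construction adapts them to noise. The three-round algorithm uses Aldous's random warm start [11].

Section II states the model, the algorithm and the results. Section III tabulates the exponents, and Section IV concludes. Complete proofs are in the appendices.

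**Notation:** $\|\cdot\|$ is the Euclidean norm, and $B(x,r)$ is the corresponding closed ball. Constants $c,C>0$ and $O(\cdot)$ depend only on $d,K$ and the parameters in Assumptions 1–2. All bounds are for sufficiently large M.

## II. Algorithm and Complexity Analysis

### A. The Model and the Trapping Algorithm

In each of K rounds, the server chooses M points, using earlier replies and its own randomness. Each worker evaluates a stochastic gradient $\tilde g$ at its point. It returns $\mathtt{sign}(\tilde g)$ in the *sign model* and $\tilde g$ in the *full model*. The server finally outputs a point $\hat x$.

Algorithm 1 works with a rescaled objective F whose gradient is 1-Lipschitz. Its scales $r_k$ are powers of 4. In round k, the current box is cut into *cells* of side $r_k$. A *panel* is a facet of a cell, or the cell itself if $d=1$. A *net point* is a point of $\sqrt{r_k}\,\mathbb Z^d$ on a panel. For a net point z, choose a cell containing it. Let $N(z)$ be the block of $3^d$ cells centered at that cell, intersected with the current box.

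**Algorithm 1** Sign-based flow trapping.

1. **Input:** scales $r_0\ge\dots\ge r_{K-1}$, slope $a_0$, box $B_0=[-r_0,r_0]^d$, point $p_0=0$.
2. **For** $k=1,\dots,K-1$:
   - **Workers:** return gradient signs at random points of the panels of $B_{k-1}$.
   - **Server:** for all net points z and $y\in\partial N(z)$, form an estimate $\hat D(z,y)$ of $F(y)-F(z)$ with error at most $C_0r_k$.
   - Start at $z=p_{k-1}$. While some such y has $\hat D(z,y)\le-(2a_{k-1}+C_0)r_k$, move to it. Stop if a point repeats.
   - Set $p_k=z$, $B_k=N(z)$ and $a_k=2a_{k-1}+2C_0+d$.
3. **Round K:** estimate $\nabla F$ at every integer point of $B_{K-1}$. Output the point with the smallest estimated norm.

### B. Main Theoretical Results

**Assumption 1** (Objective). *The gradient of $f:\mathbb R^d\to\mathbb R$ is L-Lipschitz, $\|\nabla f\|\le G$, and $f(0)-\inf f\le\Delta$.*

**Assumption 2** (Noise). *Each evaluation is $\tilde g=\nabla f(x)+\xi$, with a fresh $\xi\sim\mathcal N(0,\sigma^2I)$.*

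The constants $L,G,\Delta,\sigma$ are positive and known. The sample losses $f(x)+\langle\xi,x\rangle$ are smooth, unbiased and symmetric, as [1] requires. As in MH-signSGD, a sample is used at only one point. A constant batch size merely changes $\sigma$.

Let $\mathcal R_{\rm sign}$ and $\mathcal R_{\rm full}$ be the minimax values of $\mathbb E\|\nabla f(\hat x)\|^2$ in the two models, so that $\mathcal R_{\rm full}\le\mathcal R_{\rm sign}$. Define
$$\Gamma(x)=\frac{x}{x+d},\qquad \beta=\min\Big\{d,\frac{d+3}2\Big\},\qquad S_j=\sum_{i=0}^{j-1}(\beta/d)^i .$$
For $d\le3$, let $X_j=S_j=j$. For $d\ge4$, let $X_0=0$, $X_1=1$ and
$$X_{j+1}=1+\tfrac1d\max\{\beta X_j,\ 2X_j+(d-2)X_{j-1}\}.\tag{1}$$
By induction, $X_j$ is strictly increasing.

**Theorem 1** (Lower Bounds). *Fix d and K. Under Assumptions 1–2,*
$$\mathcal R_{\rm full}\ge c\,M^{-\Gamma(X_K)}.\tag{2}$$
*If $d\ge4$, then also*
$$\mathcal R_{\rm full}\ge c\,M^{-2/(d-1+(d+3)d^{-K})}.\tag{3}$$
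*Both bounds remain valid if the server outputs K points and is scored by the best one.*

**Remark 1.** The last sentence covers the best-iterate criterion of [1]. The bounds also hold for every larger class of objectives or noise laws, such as the class without the gradient bound.

**Theorem 2** (Upper Bounds from Signs). *Fix d and K. Under Assumptions 1–2,*
$$\mathcal R_{\rm sign}\le C\,(M^{-1}\log^4M)^{\Gamma(S_K)}.$$
*For $K=3$, the same bound holds with $X_3$ in place of $S_3$.*

**Corollary 3** (Optimal Exponents). *Under Assumptions 1–2, suppose that $d\le3$, or $K\le3$, or $d=K=4$. Then both risks equal $M^{-\Gamma(X_K)}$ up to logarithmic factors. For every d, the best exponents in Theorems 1 and 2 have a common limit as $K\to\infty$. It is 1 for $d\le3$ and $2/(d-1)$ for $d\ge4$.*

**Corollary 4** (Attainability of the Rate in [1]). *Fix d and K. Under Assumptions 1–2, in either model, the risk is at most $M^{-1/2}\,\mathrm{polylog}\,M$ if and only if*
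$$d\le3\ \text{ and }\ K\ge d,\qquad\text{or}\qquad d=4\ \text{ and }\ K\ge6 .$$
*In all other cases, it is at least $cM^{-1/2+\kappa}$ for some $\kappa=\kappa(d,K)>0$.*

**Remark 2.** The change at $d=3$ has a geometric cause. Moving a stationary point by a distance r takes a trench of depth about r. If the trench has width w, its visibility to noisy gradients is the integral of its squared gradient, which is about $r^3w^{d-3}$. For $d\le3$, a trench of width comparable to r is hardest to see. For $d\ge4$, the best width is $\sqrt r$, the least that smoothness allows. Both choices give $r^\beta$. The second term in (1) is the cost of widening the end of a trench to make room for the next one.

### C. Proofs of the Main Results

Theorem 1 is proved in Appendix A. Theorem 2 is proved in Appendices B and C. We deduce the corollaries here.

*Proof of Corollary 3.* For $d\le3$ or $K\le2$, we have $X_K=S_K$. The case $K=3$ is part of Theorem 2. For $d=4$, recursion (1) gives
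$$X_1,\dots,X_5=1,\quad \tfrac{15}8,\quad \tfrac{169}{64},\quad \tfrac{1695}{512},\quad \tfrac{4071}{1024},\tag{4}$$
and the first four values equal $S_1,\dots,S_4$. For $d\le3$, the exponent $K/(K+d)$ tends to 1. For $d\ge4$, we have $S_K\to2d/(d-3)$, so $\Gamma(S_K)\to2/(d-1)$. The exponent in (3) has the same limit. □

*Proof of Corollary 4.* Note that $\Gamma(x)\ge1/2$ exactly when $x\ge d$. For $d\le3$, use $X_K=S_K=K$. For $d=4$, (4) gives $X_K<4$ when $K\le5$, while $S_6=8(1-(7/8)^6)>4$. For $d\ge5$, the exponent in (3) is strictly less than $1/2$. □

## III. Numerical Results

Table I evaluates the theorems and reports no experiments. An entry $\gamma$ means that the risk is $M^{-\gamma}$ up to logarithms. Where the bounds differ, we give the interval between them, rounded outward.

**Table I.** Exponents of M. Bold entries reach the rate of [1].

| d | K=1 | K=2 | K=3 | K=4 | K=5 | K=6 | limit |
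|---|---|---|---|---|---|---|---|
| 1 | **1/2** | **2/3** | **3/4** | **4/5** | **5/6** | **6/7** | 1 |
| 2 | 1/3 | **1/2** | **3/5** | **2/3** | **5/7** | **3/4** | 1 |
| 3 | 1/4 | 2/5 | **1/2** | **4/7** | **5/8** | **2/3** | 1 |
| 4 | 1/5 | 15/47 | 169/425 | 1695/3743 | [.493, .499] | **[.524, .538]** | 2/3 |
| 5 | 1/6 | 9/34 | 61/186 | [.371, .380] | [.402, .425] | [.424, .463] | 1/2 |

In dimension five, the exponent approaches $1/2$ but does not reach it for any fixed K.

## IV. Conclusion

Under Assumptions 1–2, we determined exactly when a fixed number of rounds can deliver the large-system rate of [1]. For $d\le4$, enough rounds give a strictly better exponent, using signs alone. For $d\ge5$, even full gradients cannot reach that rate. The algorithms serve to show that the lower bounds are sharp: their constants grow with d and K, and they do not compress the server's messages. We have not determined the exact exponent when $d\ge4$ and $K\ge4$, apart from $d=K=4$.

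## Appendix A: Proof for Theorem 1

### 1) A trench that moves the stationary point

Write $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$, with y absent if $d=1$. Let $h(u)=u^2/2$ for $|u|\le1$ and $h(u)=|u|-1/2$ otherwise. Put
$$b(t,y)=h(t)+h(\|y\|).$$

Fix a smooth function $\omega$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$, with $-2\le\omega'<0$ on $(1,2)$. Let $c_\omega>0$ be the minimum of $|\omega'|$ on $\{1/4\le\omega\le3/4\}$, and set $A=8/c_\omega\ge4$. The function $\psi(u)=1-\omega(u+1)$ rises from 0 to 1 on $[0,1]$.

**Lemma 5.** *Let $r\ge A^2$ and $\tau\in[r,4r]$. Let $\phi:\mathbb R\to\mathbb R^{d-1}$ and $w:\mathbb R\to[\sqrt r,r/A]$ be smooth, and put $\bar w=w(\tau)$ and $v=(\tau,\phi(\tau))$. Suppose that $\phi=0$ on $(-\infty,r/2]$, that $\phi$ and w are constant on $[\tau-\bar w,\infty)$, and that*
$$\|\phi'\|\le\tfrac18,\qquad |w'|\le\tfrac1{16},\qquad \|\phi''\|+|w''|\le C/w .$$
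*Define*
$$P=h(t-\tau)-\tau+h(\|y-\phi(t)\|),\qquad \chi=\omega\Big(\frac{\|y-\phi(t)\|}{w(t)}\Big)\,\omega\Big(\frac{t-\tau}{\bar w}\Big),$$
*and $\Psi=(P-b)\chi$. Then:*

*(a) $\Psi$ is supported in $\{-1\le t\le\tau+2\bar w,\ \|y-\phi(t)\|\le2w(t)\}\subset B(0,5r)$. Moreover, $|\Psi|\le Cr$, $\|\nabla\Psi\|\le Cr/w(t)$, and $\nabla\Psi$ is C-Lipschitz.*

*(b) $b+\Psi=b(\cdot-v)-\tau$ on $B(v,\bar w)$.*

*(c) $\|\nabla(b+\Psi)\|\ge1/8$ outside $B(v,2)$.*

*Proof.* Put $H=b-P$. Then
$$H=\eta(t)+h(\|y\|)-h(\|y-\phi(t)\|),\qquad \eta(t)=h(t)-h(t-\tau)+\tau .$$
The function $\eta$ is nondecreasing. It equals 0 for $t\le-1$, equals $2t$ on $[1,\tau-1]$, and equals $2\tau$ for $t\ge\tau+1$. Also $\|\phi\|\le r/2$. Hence $0\le H\le9r$, with $H=0$ for $t\le-1$ and $H\ge r/2$ for $t\ge r/2$.

The gradient of H is bounded and Lipschitz. Put $z=(y-\phi(t))/w(t)$. On $\{\|z\|\le2\}$, its first and second derivatives are $O(1/w)$ and $O(1/w^2)$, so the same holds for $\chi$. The product rule and $r\le w^2$ give (a). Part (b) holds because $\chi=1$ and $\phi(t)=\phi(\tau)$ on that ball.

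For (c), let $F=b+\Psi$, so that
$$\nabla F=(1-\chi)\nabla b+\chi\nabla P-H\nabla\chi .$$
Suppose that $\|\nabla F(x)\|<1/8$.

First let $t\le r/2$. Then $\nabla_yF=\nabla_yb-H\nabla_y\chi$, and both $\nabla_yb$ and $-H\nabla_y\chi$ are nonnegative multiples of y. Thus $\|y\|<1/8$, so $\chi=1$ near x. This gives $\partial_tF=h'(t-\tau)=-1$, a contradiction.

Hence $t>r/2$. If $\chi(x)=0$, then $\nabla\chi(x)=0$ and $\partial_tF=1$, which is impossible. So $\|z\|<2$. Consider the direction $\nu=(1,\phi'+w'z)$, along which the derivative of z vanishes. Its y-component has norm at most $1/4$. Therefore
$$|\partial_\nu F|<\tfrac14,\qquad \tfrac34\le\partial_\nu b\le\tfrac54,\qquad |\partial_\nu P-h'(t-\tau)|\le\tfrac18,\qquad \partial_\nu\chi\le0,$$
and $\partial_\nu\chi=0$ when $t\le\tau+\bar w$. We exclude the following cases in order.

- If $t\ge\tau+1$, then $\partial_\nu F\ge3/4$. So $t<\tau+1$, and $\chi=\omega(\|z\|)$ near x.
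- If $\chi\le1/4$, then $\partial_\nu F\ge\frac34\cdot\frac34-\frac14\cdot\frac98>\frac14$.
- If $1/4\le\chi\le3/4$, then $\|\nabla_yF\|\ge Hc_\omega/w-1\ge3$. So $\chi>3/4$.
- If $t\le\tau-1$, then $\partial_\nu F\le\frac14\cdot\frac54-\frac34\cdot\frac78<-\frac14$. So $|t-\tau|<1$ and $\phi(t)=\phi(\tau)$.
- If $\|y-\phi(\tau)\|\ge1$, then the derivative of F in the unit direction of $y-\phi(\tau)$ is at least $\frac34-\frac14$.

Thus $x\in B(v,2)$. □

### 2) Each round uncovers only one step

**Lemma 6.** *Let $v_0,\dots,v_K$ be independent, with $v_k$ uniform on a box of volume $V_k$, and put $c_k=v_0+\dots+v_k$. Let each $F_k$ be a differentiable function determined by $v_0,\dots,v_k$. Suppose that:*

*(i) $\|\nabla F_j(x)-\nabla F_{j-1}(x)\|\le g_j(x-c_{j-1})$, where $g_j$ is determined by $v_j$ and $\int g_j^2\le E_j$;*

*(ii) $\|\nabla F_K\|\ge1/8$ outside $B(c_K,2)$, and $V_K\ge4^{d+1}K$;*

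*(iii) $4K^3ME_j\le s^2V_{k-1}$ for all $1\le k\le j\le K$.*

*Let a server receive $\nabla F_K+\mathcal N(0,s^2I)$ and output K points. With probability at least $1/2$, all of them have $\|\nabla F_K\|\ge1/8$.*

*Proof.* Consider an ideal experiment in which round k is answered using $F_{k-1}$. Compare the two joint laws of the $v_k$, the server's randomness and the replies. By the chain rule, the Kullback–Leibler divergence of the ideal law from the real one is
$$\frac1{2s^2}\sum_{k=1}^K\sum_{i=1}^M\mathbb E_{\rm ideal}\|\nabla F_K(x_{k,i})-\nabla F_{k-1}(x_{k,i})\|^2,$$
where $x_{k,i}$ are the query points.

In the ideal experiment, $x_{k,i}$ depends only on $v_0,\dots,v_{k-2}$, the server's randomness and earlier noise. Condition on these and on $v_k,\dots,v_K$. For $j\ge k$, the function $g_j$ is then fixed, and $x_{k,i}-c_{j-1}$ is uniform on a box of volume $V_{k-1}$. Hence
$$\mathbb E_{\rm ideal}\,g_j(x_{k,i}-c_{j-1})^2\le E_j/V_{k-1}.$$
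By (i), (iii) and Cauchy–Schwarz, the divergence is at most $1/8$. Pinsker's inequality bounds the total variation distance by $1/4$.

The ideal outputs are independent of $v_K$. So one of them lies in $B(c_K,2)$ with probability at most $K4^d/V_K\le1/4$. In the real experiment this probability is at most $1/2$, and (ii) finishes the proof. □

### 3) The common setup

Both constructions use a large parameter T and scales $T=r_0>r_1>\dots>r_K$. Let $v_0$ be uniform on $[0,T]^d$. For $k\ge1$, let $v_k=(\tau_k,u_k)$ be uniform on
$$[r_k,2r_k]\times[0,r_k/(64\sqrt d)]^{d-1}.$$
Thus $V_k\asymp r_k^d$. Put
$$F_0=b(\cdot-c_0),\qquad \phi_k(t)=u_k\,\psi(4t/r_k-2).$$
The path $\phi_k$ varies only on $[r_k/2,3r_k/4]$. It satisfies $\|\phi_k'\|\le1/8$ and $\|\phi_k''\|\le C/r_k$.

In each construction, $F_K$ is $F_0$ plus at most K translated trenches from Lemma 5, each with $r\le T$. By part (a), $\nabla F_K$ is C-Lipschitz, $\|\nabla F_K\|\le C\sqrt T$, and $F_K(0)-\inf F_K\le CT$. Hence, for a small constant $\alpha>0$,
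$$f(x)=\alpha T^{-1}F_K(\sqrt T\,x)$$
satisfies Assumption 1. Queries to f are equivalent to queries to $F_K$ with $s^2=\sigma^2T/\alpha^2$.

Suppose that (i) and (ii) hold, and that for some $\mu>0$,
$$E_j\le C\,T^{-\mu}r_{k-1}^d\qquad(1\le k\le j\le K).\tag{5}$$
Then (iii) holds for $T=C'M^{1/(1+\mu)}$ with a large constant $C'$. Lemma 6 gives an expected squared gradient norm of at least $\alpha^2/(128T)$, averaged over the $v_k$. Some realization is at least as bad, so
$$\mathcal R_{\rm full}\ge cM^{-1/(1+\mu)},\tag{6}$$
even for the best of K outputs.

### 4) Nested trenches: proof of (2)

Put $R=T^{1/X_K}$ and $r_k=R^{X_{K-k}}$ for $k<K$. Let $r_K\ge A^2$ be a constant large enough that $V_K\ge4^{d+1}K$. Then $r_{k+1}/r_k\to0$ as $T\to\infty$.

Let $\Psi_k$ be the trench with parameters $r_k,\tau_k,\phi_k$ and the following width. If $d\le3$ or $k=K$, take $w\equiv\bar w_k=r_k/A$. Otherwise, take $\bar w_k=\max\{\sqrt{r_k},6r_{k+1}\}$ and
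$$w(t)=\sqrt{r_k}+(\bar w_k-\sqrt{r_k})\,\psi\Big(\frac{t-\tau_k+33\bar w_k}{32\bar w_k}\Big).$$
For large T, the hypotheses of Lemma 5 hold, and $\bar w_k\ge6r_{k+1}$ for all $k<K$. Define
$$F_k=F_{k-1}+\Psi_k(\cdot-c_{k-1}).$$

We claim that $\|\nabla F_k\|\ge1/8$ outside $B(c_k,2)$. We also claim that, for $k<K$, $F_k-b(\cdot-c_k)$ is constant on $B(c_k,6r_{k+1})$. Both claims hold for $k=0$. Assume them for $k-1$. Outside $B(c_{k-1},5r_k)$, the function is unchanged. On $B(c_{k-1},6r_k)$, it equals $(b+\Psi_k)(\cdot-c_{k-1})$ plus a constant. Parts (b) and (c) of Lemma 5 give the claims for k. This proves (ii).

For (i), take $g_k=\|\nabla\Psi_k\|$. Part (a) gives
$$\int g_k^2\le Cr_k^2\int_{-1}^{\tau_k+2\bar w_k}w(t)^{d-3}\,dt .$$
If $d\le3$ or $k=K$, this is $O(r_k^d)$. Otherwise, w exceeds $\sqrt{r_k}$ only on an interval of length at most $35\bar w_k$, so the bound is
$$O\big(r_k^\beta+r_k^2r_{k+1}^{d-2}\big).$$
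By the definition of $X_j$, in both cases we may take $E_k=Cr_{k-1}^d/R^d$. Since the scales decrease, (5) holds with $\mu=d/X_K$. Now (6) is (2).

### 5) A chained trench: proof of (3)

Let $d\ge4$, and put
$$\delta_k=d^{-K}\,\frac{d^k-1}{d-1},\qquad r_k=T^{1-\delta_k},\qquad w\equiv\sqrt{r_1}.$$
Then $\delta_k=d\delta_{k-1}+\delta_1$ and $\delta_K<1/3$. In particular, $w/r_K\to0$.

Let $t_0=0$ and $t_k=\tau_1+\dots+\tau_k$. Let $\Psi^{(k)}$ be the trench with $r=r_1$, $\tau=t_k$, width w and path $\sum_{j\le k}\phi_j(t-t_{j-1})$. The summands vary on disjoint intervals, so Lemma 5 applies for large T. The trench ends at $c_k-c_0$. Thus $F_k=(b+\Psi^{(k)})(\cdot-c_0)$ satisfies (ii) for $k=K$.

For $k\ge2$, the trenches $\Psi^{(k)}$ and $\Psi^{(k-1)}$ coincide on $\{t\le t_{k-1}-1\}$, because $h(t-\tau)-\tau$ does not depend on $\tau$ when $t\le\tau-1$. Consequently, for every $k\ge1$, the difference $F_k-F_{k-1}$ is supported in $c_{k-1}+Z_k$, where
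$$Z_k=\{-1\le t\le\tau_k+2w,\ \|y-\phi_k(t)\|\le2w\}.$$
This set is determined by $v_k$. By part (a), condition (i) holds with $g_k=Cw\mathbf 1_{Z_k}$ and $E_k=Cr_kw^{d+1}$.

These values decrease with k, and $r_{k-1}^d/E_k\asymp T^\mu$, where
$$\mu=d(1-\delta_{k-1})-(1-\delta_k)-\frac{d+1}2(1-\delta_1)=\frac{d-3}2+\frac{d+3}2d^{-K}.$$
So (5) holds, and (6) is (3). □

## Appendix B: Proof for Theorem 2, General K

For small $\epsilon>0$, put $F(x)=L\epsilon^{-2}f(\epsilon x/L)$ and $T=L\Delta/\epsilon^2$. Then $\nabla F$ is 1-Lipschitz, $F(0)-\inf F\le T$, and $\|\nabla F\|^2\le CT$.

It suffices to output a point with $\|\nabla F\|=O(1)$ with probability $1-O(1/T)$. Indeed, this gives $\mathbb E\|\nabla f(\hat x)\|^2=O(1/T)$ in the original coordinates.

### 1) From signs to differences of function values

**Lemma 7.** *From $O(\log T)$ sign replies at x, the server can form $\hat g(x)$ with $\|\mathbb E\hat g(x)-\nabla F(x)\|\le1/T$ and $\mathbb E\|\hat g(x)\|^2\le CT$.*

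*Proof.* Let q be a partial derivative of f at the queried point. Its noisy sign has mean $u=\operatorname{erf}(q/(\sigma\sqrt2))$, and
$$|u|\le u_0:=\operatorname{erf}(G/(\sigma\sqrt2))<1 .$$
The function $\zeta=\operatorname{erf}^{-1}$ satisfies $\zeta'=\frac{\sqrt\pi}2e^{\zeta^2}$, so all its derivatives are nonnegative on $[0,1)$. By Bernstein's theorem on absolutely monotone functions, it equals its Taylor series there. Since it is odd, $q=\sum_{j\ge1}\kappa_ju^j$ for $|u|<1$, with fixed coefficients $\kappa_j\ge0$.

Choose a constant $n_0$ with $\varrho^2:=u_0^2+1/n_0<1$. Let $Y_1,\dots,Y_J$ be independent averages of $n_0$ signs each, and put
$$\hat q=\sum_{j\le J}\kappa_jY_1\cdots Y_j .$$
Since $\mathbb EY_l=u$ and $\mathbb EY_l^2\le\varrho^2$, the $L^2$ norm of $\hat q$ is at most $\sum_j\kappa_j\varrho^j=O(1)$. Its bias is $O((u_0/\varrho)^J)$. Take $J=O(\log T)$, apply this to every coordinate, and divide by $\epsilon$. □

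The next lemma is a sampled form of the classical integral representation behind the Poincaré inequality.

**Lemma 8.** *Let $Q\subset\mathbb R^d$ be a cube of dimension $n\ge1$ and side $r\ge1$. Take*
$$CT\max\{1,r^{(n-2)/2}\}\log^2(2r)$$
*independent uniform points of Q, with an independent copy of $\hat g$ at each. For each $y\in Q$, these data estimate $F(y)-\operatorname{avg}_QF$ within $O(r)$ with probability at least $3/4$.*

*Proof.* Let U be uniform on Q, and put $m(\lambda)=\mathbb EF(y+\lambda(U-y))$. Then $m(0)=F(y)$ and $m(1)=\operatorname{avg}_QF$. A change of variables gives
$$m'(\lambda)=\mathbb E\langle\nabla F(U),k_\lambda(U)\rangle,\qquad k_\lambda(U)=\lambda^{-n-1}\mathbf 1\{U\in y+\lambda(Q-y)\}\,(U-y).$$
The kernel has norm at most $\sqrt n\,r\lambda^{-n}$, and it vanishes outside an event of probability $\lambda^n$. Hence
$$\mathbb E\|k_\lambda\|\le\sqrt n\,r,\qquad (\mathbb E\|k_\lambda\|^2)^{1/2}\le\sqrt n\,r\lambda^{-n/2}.\tag{7}$$

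Put $\lambda_0=r^{-1/2}$ and $k=\lambda_0k_{\lambda_0}+\int_{\lambda_0}^1k_\lambda\,d\lambda$. Since $m'$ is $nr^2$-Lipschitz,
$$|m(1)-m(0)-\mathbb E\langle\nabla F(U),k(U)\rangle|\le nr^2\lambda_0^2/2=nr/2 .$$
By (7) and Minkowski's inequality, $\mathbb E\|k\|\le\sqrt n\,r$ and
$$\mathbb E\|k\|^2\le Cr^2\max\{1,r^{(n-2)/2}\}\log^2(2r).$$
By Lemma 7, the sample average of $\langle\hat g(U),k(U)\rangle$ therefore estimates $m(1)-m(0)$ with bias and standard deviation $O(r)$. Chebyshev's inequality completes the proof. □

We always take the median of $O(\log T)$ independent repetitions, coordinatewise for vectors. Any polynomial number of estimates is then simultaneously accurate with probability $1-O(1/T)$. We work on this event.

In round $k<K$, apply Lemma 8 to each panel. Here $n=\max\{1,d-1\}$, so $\max\{1,r_k^{(n-2)/2}\}=r_k^{d-\beta}$. Subtracting two estimates gives the difference of F between any two net points of one panel. Net points z and $y\in\partial N(z)$ are joined by $O(1)$ panels, with consecutive panels sharing a vertex. Summing along them gives $\hat D(z,y)$ with error at most $C_0r_k$, for a constant $C_0$.

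### 2) The trap is preserved

Call $(B,p,a)$ a *trap* if B is a box containing p and
$$F(y)>F(p)-a\|y-p\|_\infty\qquad\text{for all }y\in\partial B .$$
In a trap, the minimizer of $F+a\|\cdot-p\|_\infty$ over B is interior. At this minimizer, $\|\nabla F\|\le\|\nabla F\|_1\le a$.

Suppose that $(B_{k-1},p_{k-1},a)$ is a trap with $a=a_{k-1}$, and write $r=r_k$. The scales are powers of 4, so $B_{k-1}$ is a union of cells and $p_{k-1}$ is a net point.

Each move has $\ell_\infty$-length at most $2r$ and decreases F by at least $2ar$. Thus no point repeats, and
$$F(p_k)\le F(p_{k-1})-a\|p_k-p_{k-1}\|_\infty .$$
By the triangle inequality, every $y\in\partial B_{k-1}$ satisfies $F(y)>F(p_k)-a\|y-p_k\|_\infty$.

When the walk stops, every net point $y\in\partial B_k$ has $F(y)>F(p_k)-(2a+2C_0)r$. Let $y^*$ minimize F on $\partial B_k$. It lies in the relative interior of a face of $B_k$, possibly a vertex, so the derivatives of F along that face vanish at $y^*$. The face contains a net point y with $\|y-y^*\|^2\le dr$. Smoothness gives $F(y)\le F(y^*)+dr/2$. Hence $F>F(p_k)-a_kr$ on all of $\partial B_k$.

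Points of $\partial B_k\setminus\partial B_{k-1}$ are at $\ell_\infty$-distance at least r from $p_k$. Combining the last two paragraphs, $(B_k,p_k,a_k)$ is a trap.

If the initial triple is a trap and $a_0=O(1)$, it follows that some integer point of $B_{K-1}$ has $\|\nabla F\|=O(1)$. In round K, we estimate each gradient within $O(1)$ using $O(T\log T)$ copies of $\hat g$. The output then has $\|\nabla F\|=O(1)$.

### 3) Counting workers

Put $R=T^{1/S_K}$, and let $r_k$ be the least power of 4 exceeding $R^{S_{K-k}}$. Since $r_0>T$, the initial triple is a trap with $a_0=1$.

Round $k<K$ has $O((r_{k-1}/r_k)^d)$ panels. Since $dS_{j+1}-\beta S_j=d$, it needs
$$O(Tr_{k-1}^dr_k^{-\beta}\log^4T)=O(TR^d\log^4T)$$
workers. Round K needs $O(TR^d\log^2T)$ workers. We can therefore take $T\asymp(M/\log^4M)^{\Gamma(S_K)}$, which proves the first assertion of Theorem 2. □

## Appendix C: Proof for Theorem 2, Three Rounds

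For $d\le3$, we have $X_3=S_3$ by definition. For $d\ge4$, the inequality $\beta X_2\ge2X_2+d-2$ is equivalent to $d^2-8d+3\le0$. So $X_3=S_3$ also holds for $4\le d\le7$.

Now let $d\ge8$, so that $X_3=2+(d+3)/d^2$. Keep the normalization of Appendix B, and put $R=T^{1/X_3}$ and $D=R^{X_2}$. Then
$$T^d=R^{2d-2}D^2,\qquad T^{(d-2)/2}\le R^d,\qquad D^d=R^{d+\beta}.\tag{8}$$
We show that $O(TR^d\log^4T)$ workers suffice.

Let $\Phi(x)=F(x)+\|x\|_\infty$ and $Q=[-\lceil T\rceil,\lceil T\rceil]^d$. Every point with $\Phi(x)\le\Phi(0)$ lies in Q.

**Round 1.** Draw $C(T/R)^d\log T$ uniform integer points of Q, and add the origin. For each such point y, we estimate $F(y)-\operatorname{avg}_QF$ within D. Use the function m from the proof of Lemma 8, and split at $\lambda_1=R/T$.

- The term $m(1)-m(\lambda_1)$ is estimated with the kernel $\int_{\lambda_1}^1k_\lambda\,d\lambda$. By (7), its second moment is $O(T^2(T/R)^{d-2})$. By (8), $O(TR^d)$ uniform samples give error $D/2$ with probability at least $3/4$. These samples are shared by all y.
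- The term $m(\lambda_1)-m(0)$ is estimated by averaging $\lambda_1\langle\hat g(y+\lambda(U-y)),U-y\rangle$, with $\lambda$ uniform on $[0,\lambda_1]$. The second moment is $O(TR^2)$, so $O(TR^2/D^2)$ samples per point suffice. This count is at least one, since $X_3+2\ge2X_2$. By (8), the total is $O(TR^d\log T)$.

The bias from Lemma 7 contributes only $O(1)$. Medians and sign conversion add two logarithmic factors.

Let p be the drawn point with the least estimated $\Phi$. With probability $1-O(1/T)$, the draw includes one of the $\lceil R^d\rceil$ integer points of Q with the smallest values of $\Phi$. Also, $\Phi(p)$ is within $2D$ of the best drawn value, and hence is at most $\Phi(0)+2D$. Therefore
$$W=\{x\in\mathbb Z^d:\Phi(x)\le\Phi(p)-3D\}$$
lies in Q and has at most $R^d$ elements.

**Round 2.** Let $\rho$ be the least power of 4 exceeding D, and put $\ell(x)=\max\{\rho,\|x-p\|_\infty\}$. Apply Lemma 8 with $n=d$ to the cubes centered at p of sides $2^j\rho$, until Q is covered. This estimates $\Phi(x)-\Phi(p)$ within $C_1\ell(x)$ for every integer point $x\in Q$. By (8), the cost is within the budget.

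Let $W'$ consist of the integer points of Q whose estimate is at most $-(C_1+3)\ell(x)$. Then $W'\subset W$. Moreover, $W'$ contains every integer point with
$$\Phi(x)-\Phi(p)\le-(2C_1+3)\ell(x).\tag{9}$$

In parallel, start the two-round version of Algorithm 1 with its origin moved to p. Use $r_0=\rho$, $r_1\asymp R$ and $a_0=a:=2C_1+5$. Its first round is within the budget by (8).

**Round 3.** Estimate the gradient at all integer points of the resulting box $B_1$. Do the same on $W'$ if $|W'|\le R^d$. Output the point with the smallest estimated norm. There are $O(R^d)$ points, so it remains to show that one of them has $\|\nabla F\|=O(1)$.

If $(p+[-\rho,\rho]^d,p,a)$ is a trap, this follows from Appendix B. Otherwise, some boundary point y has $F(y)\le F(p)-a\rho$, and hence
$$\Phi(y)+(a-1)\ell(y)\le\Phi(p).$$
Let $x^*$ minimize the coercive function $\Phi+(a-1)\ell$ over $\mathbb R^d$. Then
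$$\|\nabla F(x^*)\|_1\le a,\qquad \Phi(x^*)-\Phi(p)\le-(2C_1+4)\ell(x^*).$$
Rounding $x^*$ to a nearest integer point changes $\nabla F$, $\Phi$ and $\ell$ by $O(1)$. Since $\ell\ge\rho\to\infty$, the rounded point satisfies (9) for large T. It therefore belongs to $W'$ and has $\|\nabla F\|=O(1)$.

Taking $T\asymp(M/\log^4M)^{\Gamma(X_3)}$ completes the proof. □
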